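# Online Model Selection without a Price for Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-scale prediction with expert advice, expert $i$ has losses in $[-c_i,c_i]$ and prior weight $\pi_i$. Foster, Kale, Mohri and Sridharan bounded the expected regret to expert $i$ over $n$ rounds by $O(c_i\sqrt{n\log(nc_i/\pi_i)})$. Later work removed $n$ from the logarithm, and the remaining $\log c_i$ is necessary in expectation. We show that it is not necessary with high probability. On any loss sequence fixed in advance, an efficient randomized algorithm has regret $O(c_i\sqrt{n\log(1/(\delta\pi_i))})$ with probability $1-\delta$, plus a term independent of $n$. The prior need only be normalized among experts of comparable scale. The theorem contains the best known worst-case rate as its case $\delta=0$, and lower bounds match its leading terms. We also obtain a second-order bound with no $\log n$, and parameter-free online convex optimization with leading term $(\|w\|+1)\sqrt{n\log(1/\delta)}$.

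## 1 Introduction

Model selection asks a learner to compete with many hypothesis classes at once, doing nearly as well against each as if that class had been named in advance. For independent samples, a union bound gives such *oracle inequalities*. If class $i$ has loss range $c_i$ and prior weight $\pi_i$, its penalty on the cumulative loss is of order $c_i\sqrt{n\log(1/(\delta\pi_i))}$ at confidence $1-\delta$. The ranges of the other classes play no role.

Foster et al. (2017) reduced the online problem to prediction with experts whose losses have different ranges. Normalize the smallest range to $1$. Their main theorem bounds the expected regret to every expert $i$ by

$$O\Big(c_i\sqrt{n\log(nc_i/\pi_i)}\Big).\tag{1}$$

This bound has since been made data-dependent (Chen et al., 2021) and freed of $\log n$ (Pérez-Ortiz and Koolen, 2022). The term $\log c_i$ has remained. It corresponds to the factor $\sqrt{\log\|w\|}$ in parameter-free online learning, which is unavoidable for deterministic algorithms and in expectation (Streeter and McMahan, 2012; Orabona, 2013).

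The batch penalty, however, comes with a failure probability. Can an online learner that is allowed the same failure probability match it, with no statistical assumption on the data?

We show that it can, up to a term independent of $n$. In the table, $N$ is the number of experts, $V_i$ is the sum of squared losses of expert $i$, and $\Pi_i\le1$ is the prior mass of its dyadic scale class.

| Result | Regret to expert $i$, up to constants | Holds |
|---|---|---|
| Foster et al. (2017) | $c_i\sqrt{n\log(nc_i/\pi_i)}$ | in expectation |
| Chen et al. (2021) | $\sqrt{V_i\log(nNc_i)}+c_i\log(nNc_i)$ | surely |
| Pérez-Ortiz and Koolen (2022) | $c_i\sqrt{n\log(ec_i/\pi_i)}$ | surely |
| Theorem 1 | $c_i\sqrt{n\log(\Pi_i/(\delta\pi_i))}$ + lower order | with probability $1-\delta$ |
| Theorem 2 | $\sqrt{V_i\log(1/(\delta\pi_i))}$ + lower order | with probability $1-\delta$ |

With one expert per dyadic scale, $\Pi_i=\pi_i$, so the leading term is $c_i\sqrt{n\log(1/\delta)}$ however many experts there are. The improvement requires $\delta>0$ and a loss sequence fixed in advance. We prove that neither requirement can be dropped.

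### 1.1 Preliminaries

**Notation.** $\Delta_N$ is the simplex, $e_i$ is its $i$th vertex, and $x[i]$ is a coordinate of $x$. Logarithms are natural unless marked, and $\log_+=\max\{\log,0\}$. The symbols $C$, $\lesssim$ and $\asymp$ involve only absolute constants. For $\delta\in(0,1/2]$ and $k\ge1$, put

$$\tau_\delta(k)=\frac{\log(1/\delta)}{\delta}\log\frac k\delta .$$

**Setup and goals.** The learner knows $n$, scales $c_i$ with $\min_ic_i=1$, and a prior $\pi$ with positive entries. In round $t$ it chooses $p_t\in\Delta_N$ and then observes $g_t$, where $|g_t[i]|\le c_i$. We write

$$\mathrm{Reg}(i)=\sum_{t=1}^n\langle p_t-e_i,g_t\rangle,\qquad V_i=\sum_{t=1}^ng_t[i]^2 .$$

Bound (1) concerns $\mathbb E\,\mathrm{Reg}(i)$, which is the expected regret of playing $i_t\sim p_t$. For convex losses, $\mathrm{Reg}(i)$ bounds the regret of playing the $p_t$-average of the experts. Unless stated otherwise, the losses are arbitrary but fixed in advance, and probabilities refer to the learner's randomness.

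The *scale classes* are the nonempty sets among $\{i:2^{r-1}\le c_i<2^r\}$, $r\ge1$, numbered in increasing order. Let $k_i$ be the index of the class containing $i$, and let $\Pi_i$ be that class's prior mass. Then $k_i\le\min\{N,\log_2(2c_i)\}$.

## 2 Online Model Selection

### 2.1 Multi-scale aggregation with a failure probability

The term $\log c_i$ has a simple origin. Giving expert $i$ initial weight $u$ can cost about $uc_i\sqrt n$ in regret to the smallest expert. Keeping that cost at $\sqrt n$ forces $u\approx1/c_i$, and recovering from such a small weight costs $c_i\sqrt{n\log c_i}$.

Our algorithm keeps large experts out until they build a lead, and then admits them with weight $\mathrm{poly}(\delta)$. It pays for the admission by betting on them while the lead is growing. The bet opens at a random height of the lead and closes slightly higher. A fixed sequence is unlikely to peak between these two heights.

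**A subroutine.** MultiRateProd keeps a positive weight $w[j]$ for each of its experts, which have individual rates $\eta_j$. It predicts $v_t[j]=w[j]e^{\eta_j\xi}$, where $\xi$ is the unique number making $v_t$ a distribution. On seeing losses $\ell_t$, it sets $w[j]\leftarrow v_t[j](1-\eta_j\ell_t[j])$. New experts may be inserted between rounds. This is the Prod update of Cesa-Bianchi et al. (2007) with the normalization of Bubeck et al. (2017).

**Parameters.** Let $Q$ be the least power of two with $(14+6\log_2Q)/Q\le\delta$. Then $Q\ge128$ and $Q\asymp\delta^{-1}\log(1/\delta)$. Put $\gamma=1/Q$ and $\Lambda_k=\log(Qk(k+1))$.

The algorithm takes a partition of the experts into *levels* $I_1\ne\emptyset,I_2,\dots,I_K$, budgets $\sigma_k>0$, rates $\eta_j$, weights $\omega_j\in(0,1]$, and an index $1\le K_0\le K$.

**Assumption 1.** The budgets satisfy $\sigma_{k+1}\ge2\sigma_k$, and:

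1. $4c_j\le1/\eta_j\le\sigma_k$ for $j\in I_k$.
2. $\sum_{j\in I_k}\omega_j/\eta_j\le\sigma_k$.
3. If $k>K_0$, then $c_j\le\gamma\sigma_k/(5\Lambda_k)$ for all $j\in I_1\cup\dots\cup I_k$.

Set $u_k=(\sigma_1/\sigma_k)^2$ for $k\le K_0$ and $u_k=\gamma^3/8$ for $k>K_0$. Define

$$h_k(x)=\sigma_k\Big(1+x+\frac{\log x}{\Lambda_k}\Big),\qquad \ell_t[j]=g_t[j]+\eta_jg_t[j]^2 .$$

The quadratic correction is used as in Chen et al. (2021).

**Algorithm 1 (MultiScaleBetting).**

1. Start the *base*: MultiRateProd on levels $k\le K_0$, with initial weights $u_k\omega_j$. Call its predictions $b_t$.
2. Mark every level $k>K_0$ as *waiting*, and draw independent $U_k\sim\mathrm{Uniform}(0,1)$.
3. For each waiting level start a *probe*: MultiRateProd on $I_k$ with weights $\omega_j$, plus one extra expert that plays $b_t$ and has rate $1/\sigma_k$ and weight $1$. Let $v_{t,k}\in\Delta_N$ be the resulting distribution. The probe's *score* is $Y_{t,k}=\sum_{s\le t}\langle b_s-v_{s,k},\ell_s\rangle$, with $Y_{0,k}=0$.
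4. Call level $k$ *opened* once its score has been at least $h_k(U_k)$, and *won* once it has been at least $h_k(e^\gamma U_k)$.
5. For $t=1,\dots,n$:
   - Among the $Q$ highest levels opened so far, let $A_t$ be those that are still waiting and not yet won.
   - Play $p_t=b_t+\frac\gamma2\sum_{k\in A_t}(v_{t,k}-b_t)$.
   - Update the base and the probes with $\ell_t$.
   - If some waiting level has $Y_{t,k}\ge3\sigma_k$, *admit* the highest such level and all waiting levels below it. An admitted level $l$ stops waiting, its probe and score are frozen, and its experts enter the base with weights $u_l\omega_j$.

For $\delta=0$ we take $K_0=K$, so only the base runs and $Q$ is not needed. The parameter choices for the following theorems are given in Appendix A.1.

**Theorem 1.** *Let $\delta\in[0,1/2]$. On every fixed loss sequence, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $i$ simultaneously,*

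$$\mathrm{Reg}(i)\le Cc_i\left[\sqrt{n\log\frac{e\Pi_i}{\pi_i}}+\min\left\{\sqrt{n\log(2c_i)},\ \sqrt{n\log\frac1\delta}+\tau_\delta(k_i)\right\}\right].\tag{2}$$

*For $\delta=0$, the second entry of the minimum is infinite and the algorithm is deterministic.*

The case $\delta=0$ holds against adaptive adversaries. It implies (1) and the rate of Pérez-Ortiz and Koolen. The new content is the second entry of the minimum, which involves no ratio of scales. Even on the failure event, (2) is exceeded by at most $O(\max_jc_j\cdot(\delta\sqrt n+\log(N/\delta)))$.

The proof uses the fact that the base, the probes and the admissions are all deterministic, so the bets have independent outcomes. With many levels, some bets will be lost. We show that the highest ones are all won with probability $1-\delta$, and that their profit covers both the lower bets and all admissions. This keeps the number of levels out of the leading term.

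A second choice of parameters adapts to the observed losses.

**Theorem 2.** *Let $\delta\in(0,1/2]$. Run on $O(\log(2n))$ copies of each expert, Algorithm 1 satisfies, with probability at least $1-\delta$ and for all $i$,*

$$\mathrm{Reg}(i)\le C\left[\sqrt{V_i\log\frac1{\delta\pi_i}}+c_i\log\frac1{\pi_i}+c_i\,\tau_\delta\big(\log_2(2c_i)\big)\right].$$

A third choice controls the realized loss of a learner that samples one expert per round.

**Theorem 3.** *Let $\delta\in(0,1/2]$ and draw $i_t\sim p_t$. With probability at least $1-\delta$, for all $i$,*

$$\sum_{t=1}^n\big(g_t[i_t]-g_t[i]\big)\le Cc_i\sqrt n\left[\sqrt{\log(e\Pi_i/\pi_i)}+\delta^{-3}\log(2k_i)\right].$$

**Lower bounds.** Put $\psi_m(x)=\frac12\min\{m,\sqrt{m\log_+x}\}-5\sqrt m$.

**Theorem 4.** *Let $\delta\le1/20$, $\epsilon>0$ and $B\ge0$. Consider two experts with scales $1$ and $\rho$. Suppose that on every fixed sequence with $g_t[1]\equiv0$, an algorithm has $\mathrm{Reg}(1)\le\rho\epsilon$ and $\mathrm{Reg}(2)\le\rho B$ with probability at least $1-\delta$. Then:*

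- *(a) $B\ge\psi_n\big(1/(\sqrt\delta+\epsilon/\sqrt n)\big)$.*
- *(b) $B\ge\psi_m(\sqrt m/\epsilon)$ for every integer $1\le m\le\min\{n,1/(8\delta)\}$.*
- *(c) If the bounds hold instead in expectation, or with probability $1-\delta$ against adversaries who see $p_1,\dots,p_{t-1}$ before choosing $g_t$, then $B\ge\psi_n(\sqrt n/\epsilon)$.*
- *(d) If every $p_t$ is a vertex, then $B+\sqrt n\gtrsim\min\{\sqrt{n/\delta},\,n/(1+\epsilon)\}$.*

*For any number of experts and any scales:*

- *(e) If bounds $\mathrm{Reg}(i)\le B_i$, with $B_i\ge0$, hold simultaneously with probability $1-\delta$ on every fixed sequence, then each scale class carries a distribution $\nu$ with $B_i\ge\frac{c_i}2(\psi_n(1/\nu_i)-2\sqrt n)$.*

Regret $O(\sqrt n)$ to the smaller expert means $\epsilon=O(\sqrt n/\rho)$. Part (a) then matches the term $\sqrt{n\log\min\{c_i,1/\delta\}}$ in (2), and part (e) matches the prior term, in both cases up to the trivial rate $n$. Letting $\rho\to\infty$ in (b) forces a term of order $\min\{n,1/\delta\}$, so $\tau_\delta$ is necessary up to logarithmic factors. Part (c) shows that $\log c_i$ returns in expectation and against adaptive adversaries. With $\rho=1$ and $\epsilon=O(1)$, it also shows that Theorem 2 cannot hold in expectation.

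Chen et al. (2021, Section 5) conjectured that a learner who must select one expert per round cannot have regret $\widetilde O(\sqrt{V_i\log N})$ with high probability. Part (d) confirms this: take $\rho=1$, $\delta=1/n$ and $\epsilon$ polylogarithmic in $n$. It also shows that polynomial dependence on $1/\delta$ is necessary in Theorem 3.

### 2.2 Online convex optimization

We use the reduction of Foster et al., in which each expert is a sub-algorithm for one comparator set. The sub-algorithms receive the function $f_t$ itself. Their losses therefore do not depend on the $U_k$, and Theorem 1 applies.

**Application: Parameter-free learning in Banach spaces.**

**Theorem 5.** *Suppose $\frac12\|\cdot\|^2$ is $\lambda$-strongly convex with respect to $\|\cdot\|$. Let $R\ge1$ and $\delta\in(0,1/2]$. There is an algorithm, using $1+\lceil\log_2R\rceil$ Mirror Descent instances, with the following guarantee. On every fixed sequence of convex $L$-Lipschitz losses, with probability at least $1-\delta$, for all $\|w\|\le R$,*

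$$\sum_{t=1}^n\big(f_t(w_t)-f_t(w)\big)\le CL(\|w\|+1)\left[\sqrt{\frac n\lambda}+\sqrt{n\log\frac1\delta}+\tau_\delta\big(\log_2(2+\|w\|)\big)\right].$$

The radius $R$ affects only the running time. Take $R=e^n$, the largest radius used by Foster et al., and any $\delta\ge n^{-1/3}$. The bound becomes

$$O\Big(L(\|w\|+1)\sqrt{n\big(1/\lambda+\log(1/\delta)\big)}\Big).$$

At constant confidence, this is the rate of Mirror Descent tuned to the radius $\|w\|+1$ in advance.

### 2.3 Supervised learning

For nonlinear classes, the leading penalty is now the one given by a union bound in the batch setting.

**Theorem 6.** *Let $\delta\in(0,1/2]$, and let the loss $\phi(\hat y,y)$ be convex and $L$-Lipschitz in $\hat y$. Suppose each class $\mathcal F_k$, $k\le N$, has a deterministic algorithm with regret at most $\mathcal R_k$ and predictions in $[-R_k,R_k]$, where $0<R_1\le\dots\le R_N$. There is an algorithm that, on every fixed data sequence, satisfies with probability at least $1-\delta$, for all $k$,*

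$$\sum_{t=1}^n\phi(\hat y_t,y_t)-\inf_{f\in\mathcal F_k}\sum_{t=1}^n\phi(f(x_t),y_t)\le\mathcal R_k+CLR_k\Big(\sqrt{n\log(k/\delta)}+\tau_\delta(k)\Big).$$

## 3 Discussion and Further Directions

**Related work.** Multi-scale experts were introduced by Foster et al. (2017) and Bubeck et al. (2017). Cutkosky and Orabona (2018) gave a linear-time algorithm. The closest bounds to Theorems 1 and 2 are those of Pérez-Ortiz and Koolen (2022) and Chen et al. (2021). Those papers also give fast rates and optimistic variants, which we do not address.

A gap between expectation and high probability is known for stochastic convex optimization. There, an unknown distance to the optimum costs a logarithmic factor in expectation but only a doubly logarithmic one in probability (Carmon and Hinder, 2022, 2024). Lawrence et al. (2025) removed the latter factor given full access to the sample functions. These results concern a final output computed from independent samples. Theorem 5 gives a similar conclusion for regret on arbitrary sequences. It evaluates each loss at several points, so the lower bound of Carmon and Hinder for one gradient per sample does not apply. The expectation case of Theorem 4(c) is a form of the known parameter-free lower bound.

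Committing to an option at a random height of its record, with exponentially increasing probability, is an idea of Awerbuch et al. (1996). The logarithmic part of $h_k$ comes from it. Our addition is to use such commitments to finance a multi-scale experts algorithm.

**Dependence on the confidence.** We have not determined the logarithmic factors in $\tau_\delta$, including whether the dependence on $k_i$ is needed. For sampled play there is a gap between $\delta^{-3}$ in Theorem 3 and $\delta^{-1/2}$ in Theorem 4(d).

**Computational efficiency.** Each expert belongs to the base or to one running probe. A round therefore takes $O(N+K)$ operations, plus one monotone scalar equation per running instance. We treat these equations as solved exactly.

## References

- B. Awerbuch, Y. Azar, A. Fiat, T. Leighton. Making commitments in the face of uncertainty: how to pick a winner almost every time. STOC, 1996.
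- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Multi-scale online learning and its applications to online auctions. arXiv:1705.09700, 2017.
- Y. Carmon, O. Hinder. Making SGD parameter-free. COLT, 2022.
- Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. COLT, 2021.
- A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
- D. Foster, S. Kale, M. Mohri, K. Sridharan. Parameter-free online learning via model selection. NeurIPS, 2017. arXiv:1801.00101.
- J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.
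- F. Orabona. Dimension-free exponentiated gradient. NeurIPS, 2013.
- M. F. Pérez-Ortiz, W. Koolen. Luckiness in multiscale online learning. NeurIPS, 2022.
- M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.

## A Proofs

### A.1 The multi-scale betting algorithm

Theorems 1–3 follow from one guarantee. Let $\bar k$ be the highest level ever opened. Define the *surplus* as $H=\gamma^2\sigma_{\bar k}/(4\Lambda_{\bar k})$, with $H=0$ if no level is opened.

**Theorem 7.** *Under Assumption 1, with probability at least $1-\delta$, for all $k$ and $j\in I_k$,*

$$\mathrm{Reg}(j)\le\frac2{\eta_j}\log\frac1{u_k\omega_j}+3\eta_jV_j+10\sigma_k-H.\tag{3}$$

*With $+7\gamma\sigma_K$ in place of $-H$, the bound holds on every outcome.*

**Proof.** Assumption 1 gives $|\ell_t[j]|\le\frac54|g_t[j]|$. Hence $\eta_j|\ell_t[j]|\le\frac12$ and $\ell_t[j]^2\le2g_t[j]^2$.

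Write $\beta_t=\langle b_t,\ell_t\rangle$. While level $k$ waits, $b_t$ is supported on lower levels, so $|\beta_t|/\sigma_k\le\frac12$. Thus Lemma 1 below applies to the base and to every probe. Item 3 of the assumption and the admission rule give

$$|Y_{t,k}-Y_{t-1,k}|\le\frac{\gamma\sigma_k}{2\Lambda_k},\qquad Y_{t,k}\le4\sigma_k.\tag{4}$$

Let $T_k$ be the round after which level $k$ is admitted, with $T_k=0$ for $k\le K_0$ and $T_k=n$ if it is never admitted. Let $\hat K$ be the highest level in the base at the end. Define

$$D=\frac{\gamma^3}8\sum_{K_0<k\le\hat K}\sigma_k,\qquad G_k=\frac\gamma2\sum_{t:\,k\in A_t}(Y_{t,k}-Y_{t-1,k}),\qquad S=\sum_{t,j}b_t[j]\,\eta_jg_t[j]^2 .$$

Here $D$ is the cost of admissions and $G=\sum_kG_k$ is the profit from bets.

**Regret decomposition.** Fix $j\in I_k$. Lemma 1 for the probe, together with (4), gives

$$\sum_{t\le T_k}(\beta_t-\ell_t[j])\le4\sigma_k+2\sigma_k+\frac{\log(1/\omega_j)}{\eta_j}+\eta_j\sum_{t\le T_k}\ell_t[j]^2 .$$

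Since $\sum_{l\le K_0}u_l\sigma_l\le2\sigma_1$, Lemma 1 for the base gives

$$\sum_{t>T_k}(\beta_t-\ell_t[j])\le\tfrac32\sigma_k+2\sigma_1+D+\frac{\log(1/(u_k\omega_j))}{\eta_j}+\eta_j\sum_{t>T_k}\ell_t[j]^2 .$$

Each inequality is trivial when its left side is an empty sum. Because $|A_t|\le Q$, we have $p_t\in\Delta_N$ and $p_t\ge b_t/2$ coordinatewise. Therefore

$$\sum_t\langle p_t,g_t\rangle\le\sum_t\langle p_t,\ell_t\rangle-\frac S2=\sum_t\beta_t-G-\frac S2 .$$

Combining these bounds with $\sum_t\ell_t[j]=\sum_tg_t[j]+\eta_jV_j$ yields

$$\mathrm{Reg}(j)\le\frac2{\eta_j}\log\frac1{u_k\omega_j}+3\eta_jV_j+10\sigma_k-\Big(G+\frac S2-D\Big).$$

If $K_0=K$, then $G=D=H=0$ and we are done. Otherwise we must show that $G+S/2-D\ge H$ with probability $1-\delta$.

**The most a bet can lose.** Put $S_k=\sigma_k^{-1}\sum_{t\le T_k}\beta_t^2$. Comparing the probe with its extra expert in Lemma 1 gives $Y_{t,k}\ge-2\sigma_k-S_k$ for all $t$. The rounds with $k\in A_t$ form an interval, so (4) implies $G_k\ge-\frac\gamma2(6\sigma_k+S_k)$.

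By Jensen's inequality, $\beta_t^2\le2\sum_jb_t[j]g_t[j]^2$. An expert $j\in I_l$ contributes to $S_k$ only if $k>l$, and $\sum_{k>l}\sigma_k^{-1}\le\sigma_l^{-1}\le\eta_j$. Hence $\sum_kS_k\le2S$, and for every level $l$,

$$\sum_{K_0<k\le l}G_k\ge-6\gamma\sigma_l-\gamma S.\tag{5}$$

Taking $l=K$ and using $D\le\gamma^3\sigma_K/4$ proves the last sentence of the theorem.

**The highest bets are won.** The scores and admissions do not depend on the $U_k$. Since $h_k$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, the number $x_k=h_k^{-1}(\max_{0\le t\le n}Y_{t,k})$ is well defined and deterministic. Level $k$ is eventually opened exactly when $U_k\le x_k$, and won exactly when $U_k\le e^{-\gamma}x_k$. So levels are opened independently, with probabilities $o_k=\min\{1,x_k\}$, and

$$\mathbb P(k\text{ is opened but never won})\le(1-e^{-\gamma})o_k\le\gamma o_k.\tag{6}$$

Let $k^*$ be the largest $k>K_0$ with $\prod_{l\ge k}(1-o_l)\le\gamma$, if one exists. Put $m=5+2\log_2Q$. Let $\mathcal T$ consist of the levels $l>K_0$ with $l>k^*-m$, or of all levels $l>K_0$ if $k^*$ does not exist.

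By maximality, $\prod_{l>k^*}(1-o_l)>\gamma$, so $\sum_{l>k^*}o_l\le\log Q$. If $k^*$ does not exist, the same bound holds for the sum over all $l>K_0$. In both cases,

$$M:=\sum_{l\in\mathcal T}o_l\le m+\log Q\le5+3\log_2Q .$$

We exclude five events, the last two only when $k^*$ exists.

1. Some $U_l\le e^{-\Lambda_l}$. The probability is at most $\sum_l\gamma/(l(l+1))\le\gamma$.
2. Some level in $\mathcal T$ is opened but never won. By (6), the probability is at most $\gamma M$.
3. More than $Q$ levels in $\mathcal T$ are opened. By Markov's inequality, the probability is at most $\gamma M$.
4. No level $l\ge k^*$ is opened. By independence, the probability is at most $\gamma$.
5. Some $l\ge k^*$ has $\sigma_lU_l<\gamma\sigma_{k^*}$. The probability is at most $\sum_{l\ge k^*}\gamma2^{k^*-l}\le2\gamma$.

The total is at most $\gamma(14+6\log_2Q)\le\delta$. Assume that none of these events occurs.

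**The profit covers the costs.** Let $l\in\mathcal T$ be opened. All higher levels also lie in $\mathcal T$. Since events 2 and 3 are excluded, $l$ stays in $A_t$ from the round after it opens through the round in which it is won. Since event 1 is excluded, $h_l(U_l)>0$, so the score at opening exceeds $h_l(U_l)$ by at most one increment. By (4),

$$G_l\ge\frac\gamma2\Big(h_l(e^\gamma U_l)-h_l(U_l)-\frac{\gamma\sigma_l}{2\Lambda_l}\Big)\ge\frac{\gamma^2\sigma_lU_l}2+\frac{\gamma^2\sigma_l}{4\Lambda_l}.\tag{7}$$

If $\hat K>K_0$, the score of level $\hat K$ reached $3\sigma_{\hat K}\ge h_{\hat K}(e^\gamma)$. Then $o_{\hat K}=1$, so $k^*$ exists and $k^*\ge\hat K$. Consequently, if $k^*$ does not exist, then $D=0$, and (7) gives $G\ge H$.

If $k^*$ exists, then $D\le\gamma^3\sigma_{k^*}/4$. Excluding events 4 and 5 gives $\bar k\ge k^*$ and $\sigma_{\bar k}U_{\bar k}\ge\gamma\sigma_{k^*}$. So (7) implies

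$$\sum_{l\in\mathcal T}G_l\ge\frac{\gamma^3\sigma_{k^*}}2+H.$$

By (5) and $2^m=32Q^2$, the remaining levels contribute at least

$$-6\gamma2^{-m}\sigma_{k^*}-\gamma S\ge-\frac{\gamma^3\sigma_{k^*}}4-\frac S2 .$$

Hence $G+S/2-D\ge H$. ∎

**Lemma 1.** *Run MultiRateProd with $\eta_l|\ell_t[l]|\le\frac12$ for all its experts, and let $w^0_l$ denote the initial weights. Suppose $j$ is inserted after round $T\ge0$. Let $J$ be the set of experts that took part in round $T$ (empty if $T=0$), and let $J'$ contain all other experts ever inserted. For every $T'\ge T$,*

$$\sum_{t=T+1}^{T'}\big(\langle v_t,\ell_t\rangle-\ell_t[j]\big)\le\frac{\log(1/w^0_j)}{\eta_j}+\eta_j\sum_{t=T+1}^{T'}\ell_t[j]^2+\sum_{l\in J'}\frac{w^0_l}{\eta_l}+\frac32\max_{l\in J}\frac1{\eta_l},$$

*where an empty maximum is zero.*

**Proof.** Consider the potential $\Phi(w)=\sum_lw[l]/\eta_l-(\log w[j])/\eta_j$. It is nonnegative because $x\ge\log x$.

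The map $\xi\mapsto\Phi((w[l]e^{\eta_l\xi})_l)$ is convex, with derivative $\sum_lw[l]e^{\eta_l\xi}-1$. Normalization minimizes this map, so it does not increase $\Phi$. The loss update changes $\Phi$ by

$$-\langle v_t,\ell_t\rangle-\frac{\log(1-\eta_j\ell_t[j])}{\eta_j}\le-\langle v_t,\ell_t\rangle+\ell_t[j]+\eta_j\ell_t[j]^2,$$

using $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$. Inserting an expert $l$ adds $w^0_l/\eta_l$. After round $T$, the weights of the experts in $J$ sum to at most $3/2$. Telescoping from the insertion of $j$ proves the claim. ∎

**Proof of Theorem 1.** Take the scale classes as levels. Write $a_k=2^{r_k}$ for the upper endpoint of class $k$, so that $r_1=1$ and $k\le r_k\le\log_2(2c_i)$ for $i\in I_k$. For $\delta>0$, set

$$\theta=\log Q+\frac{Q^2\log^2Q}n,\qquad K_0=\max\{k:r_k\le\theta\}.$$

Let $\sigma_k=8a_k\sqrt n$ for $k\le K_0$, and $\sigma_k=a_k(8\sqrt n+5Q\Lambda_k)$ otherwise. Fix an expert $i_0$ with $c_{i_0}=1$. Put $\omega_{i_0}=1$, and $\omega_i=\pi_i/\Pi_i$ for all other $i$. For $i\in I_k$, set

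$$\Gamma_i=\log\frac e{u_k\omega_i},\qquad\eta_i=\frac{\min\{1,\sqrt{\Gamma_i/n}\}}{4c_i}.$$

Then $4c_i\le1/\eta_i\le\sigma_k/2$, and the weights in each level sum to at most $2$. Also $\sigma_k\ge5Q\Lambda_ka_k$ for $k>K_0$. So Assumption 1 holds, and (3) gives

$$\mathrm{Reg}(i)\lesssim c_i\big(\sqrt{n\Gamma_i}+\Gamma_i\big)+\sigma_k .$$

In particular $\mathrm{Reg}(i_0)\lesssim\sqrt n$, so $\mathrm{Reg}(i)\le\mathrm{Reg}(i_0)+2c_in\lesssim c_in$. Using this bound when $\Gamma_i>n$ removes the term $c_i\Gamma_i$.

Define $\alpha_k=\sqrt{nr_k}$ and $\alpha'_k=\sqrt{n\log Q}+Q\Lambda_k$. We have shown that

$$\frac{\mathrm{Reg}(i)}{c_i}\lesssim\sqrt{n\log\frac{e\Pi_i}{\pi_i}}+\begin{cases}\alpha_k,&k\le K_0,\\ \alpha'_k,&k>K_0.\end{cases}$$

This settles $\delta=0$. For $\delta>0$, it remains to check that the last term is $O(\min\{\alpha_k,\alpha_k'\})$.

If $k\le K_0$, then $\alpha_k\le\sqrt{n\theta}\le\alpha'_k$. If $k>K_0$, then $\sqrt{n\log Q}+Q\log Q\le2\sqrt{n\theta}\le2\alpha_k$. The rest of $\alpha'_k$ is $Q\log(k(k+1))$. This is $O(Q\log Q)$ when $k\le Q^4$ and $O(\sqrt k)$ otherwise, so in both cases it is $O(\alpha_k)$.

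Finally, $\log Q\lesssim\log(1/\delta)$ and $Q\Lambda_k\lesssim\tau_\delta(k)$, which gives (2). The bound stated for the failure event is the term $7\gamma\sigma_K$ in Theorem 7. ∎

**Proof of Theorem 2.** Replace expert $i$ by copies $(i,s)$ for $0\le s\le\lceil\log_2\sqrt n\rceil$, with rate $\eta=2^{-s}/(4c_i)$ and weight $\pi_i/2$. Take $K_0=1$ and $\sigma_k=5Q\Lambda_k2^k$. Assign each copy to the least level $k\ge1$ with $2^k\ge c_i$ and $\sigma_k\ge1/\eta$.

Level 1 is nonempty, and items 1 and 3 of Assumption 1 are immediate. The inverse rates of the copies of $i$ in level $k$ are distinct terms of a doubling sequence, each at most $\sigma_k$. They sum to at most $2\sigma_k$, which gives item 2.

Let $k'=\max\{1,\lceil\log_2c_i\rceil\}$. The level $k$ of a copy either equals $k'$ or satisfies $\sigma_{k-1}<1/\eta$. Since $\sigma_k\le4\sigma_{k-1}$, we get $\sigma_k\le4/\eta+10Q\Lambda_{k'}c_i$. With $\Gamma=\log(1/(\delta\pi_i))$, inequality (3) gives, for every copy,

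$$\mathrm{Reg}(i)\lesssim\frac\Gamma\eta+\eta V_i+c_i\tau_\delta\big(\log_2(2c_i)\big).$$

The value $\min\{1/(4c_i),\sqrt{\Gamma/V_i}\}$ lies in $[1/(4c_i\sqrt n),\,1/(4c_i)]$, so some copy has a rate within a factor of two of it. That copy gives the result. ∎

**Proof of Theorem 3.** Define $Q$ using $\delta/2$. Use the levels and the formulas for weights and rates from the proof of Theorem 1, but take

$$K_0=1,\qquad\sigma_k=8Q^2\Lambda_ka_k\sqrt{n\log(2/\delta)}.$$

Assumption 1 still holds, and $\sigma_k\lesssim a_k\sqrt n\,\delta^{-3}\log(2k)$. The same calculation, keeping the term $H$, bounds $\mathrm{Reg}(i)+H$ by the right side of Theorem 3 with probability $1-\delta/2$.

Set $\bar k=1$ if no level is opened. Given the $U_k$, all $p_t$ are deterministic and supported on levels at most $\bar k$. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$\sum_t\big(g_t[i_t]-\langle p_t,g_t\rangle\big)\le a_{\bar k}\sqrt{2n\log(2/\delta)}.$$

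If some level is opened, this is at most $H=2a_{\bar k}\sqrt{n\log(2/\delta)}$. Otherwise it is at most $\sigma_1$. ∎

### A.2 Lower bounds

Under $\mathbb P_\mu$, let $z_1,\dots,z_m$ be independent signs with mean $\mu$, independent of the learner's randomness. Write $Z_t=\sum_{s\le t}z_s$.

**Lemma 2.** *Let $B\ge0$ and $\mu=(B+3\sqrt m)/m$. If $\mu>1/2$, then $B\ge\psi_m(x)$ for every $x$. If $\mu\le1/2$, then $\mathbb P_\mu(Z_m\ge B+\sqrt m)\ge3/4$, and $B\ge\psi_m(x)$ whenever some event $E$ has $\mathbb P_\mu(E)\ge1/2$ and $\mathbb P_0(E)\le1/x$.*

**Proof.** The first claim is immediate, and the probability bound is Chebyshev's inequality. By Cauchy–Schwarz,

$$\tfrac14\le\mathbb P_\mu(E)^2\le\mathbb P_0(E)(1+\mu^2)^m\le e^{m\mu^2}/x .$$

Hence $B+3\sqrt m=m\mu\ge\sqrt{m\log_+x}-\sqrt{m\log4}$. ∎

**Proof of Theorem 4.** For (a)–(d), use losses $g_t=(0,-\rho z_t)$ with $z_t\in\{-1,0,1\}$. Put $q_t=p_t[2]$ and $W_t=\sum_{s\le t}q_sz_s$. The two regret bounds say that

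$$W_n\ge-\epsilon\quad\text{and}\quad W_n\ge Z_n-B.\tag{8}$$

When applying Lemma 2 we may assume $\mu\le1/2$.

**Part (a).** Take $m=n$ and $E=\{W_n\ge\sqrt n\}$. By (8), $\mathbb P_\mu(E)\ge3/4-\delta\ge1/2$. Under $\mathbb P_0$, we have $\mathbb EW_n=0$, $\mathbb EW_n^2\le n$ and $\mathbb P_0(W_n<-\epsilon)\le\delta$. By Cauchy–Schwarz,

$$\sqrt n\,\mathbb P_0(E)\le\mathbb E(W_n)_+=\mathbb E(W_n)_-\le\epsilon+\sqrt{n\delta}.$$

Now apply Lemma 2.

**Part (b).** Set $z_t=0$ after round $m$. Call round $t$ *bold* if $q_t>W_{t-1}+\epsilon$. Let $E$ be the event that none of the first $m$ rounds is bold and $W_m\ge\sqrt m$. Under $\mathbb P_0$, the process $W_t+\epsilon$, stopped just before the first bold round, is a nonnegative martingale. So $\mathbb P_0(E)\le\epsilon/\sqrt m$.

For any fixed prefix, a bold round $t$ violates (8) on the sequence $(z_1,\dots,z_{t-1},-1,0,\dots,0)$. Each round is therefore bold with probability at most $\delta$. Hence $\mathbb P_\mu(E)\ge3/4-(m+1)\delta\ge1/2$, and Lemma 2 applies.

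**Part (c).** For bounds in expectation, apply (a) with $\delta=0$ to the deterministic algorithm that plays $\mathbb Ep_t$.

For adaptive adversaries, use the event $E$ of part (b) with $m=n$. The adversary plays signs from $\mathbb P_\mu$ until $W_t<-\epsilon$, and zeros afterwards. It does not stop before the first bold round, so stopping does not affect $E$. In that round the sign is $-1$ with probability at least $1/4$, and then (8) fails. Thus a bold round occurs with probability at most $4\delta$. It follows that $\mathbb P_\mu(E)\ge3/4-5\delta\ge1/2$, and Lemma 2 applies.

**Part (d).** Now $q_t\in\{0,1\}$. Draw independent signs with mean $1/r$, for an integer $r$ chosen below. Let $X_j$ be the sum of the signs in the first $j$ rounds with $q_t=1$, continued with fresh signs if necessary. Since $q_t$ is chosen before $z_t$, the steps of $X$ are independent with mean $1/r$.

By the Berry–Esseen theorem, there are absolute constants $r_0,\kappa>0$ such that $\mathbb P(X_j<-r)\ge2\kappa$ whenever $r\ge r_0$ and $r^2<j\le2r^2$. Take $r=\lceil r_0+\epsilon+\sqrt{n\delta/\kappa}\rceil$. It suffices to prove $B+\sqrt n\gtrsim n/r$. This is trivial if $r>\sqrt n$ or $\delta\ge\kappa/2$, so assume neither holds.

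Let $F=\{\sum_tq_t<2r^2\}$. Padding a prefix with zeros shows that $\mathbb P(W_t<-\epsilon)\le\delta$ for every $t$. Therefore

$$n\delta\ge\mathbb E\,\#\{t:W_t<-\epsilon\}\ge\sum_{r^2<j\le2r^2}\mathbb P(X_j<-r,\ F^c)\ge r^2\big(2\kappa-\mathbb P(F)\big),$$

so $\mathbb P(F)\ge\kappa$. By the inequalities of Chebyshev and Kolmogorov, with probability at least $1-\kappa/2$ we have both $Z_n\ge n/r-C\sqrt n$ and $\max_{0\le j\le2r^2}X_j\le Cr$. Since $\delta<\kappa/2$, some outcome in $F$ satisfies these two bounds and (8). On that outcome,

$$B\ge Z_n-W_n\ge n/r-2C\sqrt n .$$

**Part (e).** Let $I$ be a class with scales in $[a,2a)$. Give each $i\in I$ the losses $-az_{t,i}$, with independent uniform signs, and give all other experts loss zero. The learner's total loss has mean zero and variance at most $a^2n$. It is therefore at least $-2a\sqrt n$ with probability at least $3/4$.

Put $B'_i=B_i/a+2\sqrt n$ and $E_i=\{\sum_tz_{t,i}\ge B'_i+\sqrt n\}$. With probability at least $3/4-\delta\ge0.7$, no $E_i$ occurs. These events are independent, so $\sum_{i\in I}\mathbb P_0(E_i)\le\log(1/0.7)<1$.

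Choose a positive distribution $\nu$ on $I$ with $\nu_i\ge\mathbb P_0(E_i)$. Lemma 2 gives $B'_i\ge\psi_n(1/\nu_i)$. The claim follows from $a\ge c_i/2$ and $B_i\ge0$. ∎

### A.3 Proofs for Sections 2.2 and 2.3

**Proof of Theorem 5.** For $1\le k\le1+\lceil\log_2R\rceil$, run Mirror Descent on the ball of radius $R_k=2^{k-1}$, with regularizer $\frac12\|\cdot\|^2$ and step size $(R_k/L)\sqrt{\lambda/n}$. Its iterates $w_t^k$ have regret at most $LR_k\sqrt{n/\lambda}$ against that ball (Foster et al., 2017, Fact 1).

The losses $g_t[k]=(f_t(w_t^k)-f_t(0))/L$ are fixed in advance and have scales $c_k=R_k$. Each scale class is a singleton, so $\Pi_k=\pi_k$. Play $w_t=\sum_kp_t[k]w_t^k$. By convexity, the regret to any $w$ in ball $k$ is at most

$$L\,\mathrm{Reg}(k)+LR_k\sqrt{n/\lambda}.$$

The smallest ball containing $w$ has $R_k\le2\|w\|+1$ and $k\le3\log_2(2+\|w\|)$. Theorem 1 completes the proof. ∎

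**Proof of Theorem 6.** Let $\hat y_t^k$ be the prediction of algorithm $k$. Apply Theorem 1 with

$$g_t[k]=\frac{\phi(\hat y_t^k,y_t)-\phi(0,y_t)}{LR_1},\qquad c_k=\frac{R_k}{R_1},\qquad\pi_k\propto k^{-2},$$

and predict $\hat y_t=\sum_kp_t[k]\hat y_t^k$. By convexity, the regret to $\mathcal F_k$ is at most $\mathcal R_k+LR_1\mathrm{Reg}(k)$. Expert $k$ lies in one of the first $k$ scale classes, and $\Pi_k/\pi_k\le2k^2$. Substituting these bounds in (2) gives the result. ∎
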